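# Relocations in Weber Problems With High-Speed Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Weber problem with high-speed curves, $M$ weighted demand points in the plane travel to a new facility. They may use $L$ given lines, rays or line segments, on which travel time is multiplied by a common factor $\lambda\in\,]0,1[$.

We ask how often the facility has to move in order to stay exactly optimal while $\lambda$ runs through $]0,1[$. For the rectangular metric and axis-parallel curves we determine the worst case. It is $\Theta(M^2)$ for one curve, and also for any number of parallel lines. It is $\Theta(M^3)$ for two crossing lines. For $M\ge3$ demand points and $L\ge2$ curves it is $M^3L^{\Theta(\log L)}$, and three demand points of equal weight can already force $L^{\Omega(\log L)}$ moves.

The upper bound $M^3L^{O(\log L)}$ holds for every fixed polyhedral gauge and for curves of arbitrary direction. For parallel axis-parallel lines in the rectangular metric, an optimal location for every $\lambda$ can be computed in total time $O(M^2\log^2M+L\log L)$.

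## 1 Introduction

Several location models combine travel in the plane with travel on a faster network. In [3] the network is entered at fixed access points. Körner and Schöbel [11] allow access at every point of a set of high-speed curves, and they construct a finite dominating set (FDS) for the resulting Weber problem with polyhedral gauges. For the rectangular metric and axis-parallel curves their distance is the city metric of computational geometry, see e.g. [1]. The joint location of a facility and a high-speed line is treated in [6].

A second line of research follows an optimal location while a parameter changes. This has been done on trees for varying demands [7] and for a varying cost function [2]; see [12] for recent work on networks. Chen and Nie [5] vary the speed of a single fast link that is to be placed in a square with uniform trips, and find that its optimal alignment switches exactly once. For shortest paths in a graph with $n$ vertices and affine edge lengths, the worst-case number of changes is $n^{\Theta(\log n)}$ [4, 9, 13], even if the graph is planar [8].

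The FDS of [11] has a feature that connects these two subjects: it does not depend on the speeds. When the curves get faster, the facility therefore jumps around in one fixed set, which has $O(M^2)$ points if the curves and the gauge are fixed. We ask how many jumps are needed. To our knowledge this question has not been studied.

One might expect the size of the FDS to give the answer. For the rectangular metric and axis-parallel lines we show that this is the right order if the lines are parallel. Two crossing lines, however, can force the facility to return $\Omega(M)$ times to each of $\Omega(M^2)$ sites. With $L$ segments the whole cubic tour can be repeated $L^{\Omega(\log L)}$ times, so no polynomial bound exists. A matching upper bound, up to the constant in the exponent, follows from [11] and an argument of Gusfield [9]. Our main contributions are the quadratic bound for parallel curves and the three lower bounds. One ingredient of the last lower bound, Lemma 11, is a variant of the recursion of [4, 8, 13].

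In the classification of [10], we study $1/\mathbb R^2/(H,\Lambda)/\gamma_H/\sum$ with $\Lambda=\{\lambda,\dots,\lambda\}$ for all values of $\lambda$ at once.

Section 2 defines the relocation number and states the main theorem. Section 3 gives the upper bound for polyhedral gauges, and Section 4 improves it for parallel curves. Lower bounds for one and two lines follow in Section 5, and for networks of segments in Section 6. We close with some open questions.

## 2 Weber problems with a variable speed factor

Let $H$ be a set of $L$ lines, rays and line segments, any two of which have at most one common point. Let $\gamma$ be a polyhedral gauge with $\delta$ fundamental directions. A straight step from $u$ to $v$ takes time $\lambda\gamma(u,v)$ if it is contained in a curve of $H$ (a *ride*), and time $\gamma(u,v)$ otherwise (a *walk*). The high-speed distance $d_\lambda(a,p)$ is the least time of a finite sequence of steps from $a$ to $p$. For demand points $a_1,\dots,a_M$ with positive weights $w_1,\dots,w_M$, an *optimal location* is a minimizer of
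$$f_\lambda(p):=\sum_{m=1}^M w_m\,d_\lambda(a_m,p).$$
We write $\|\cdot\|$ for the rectangular norm, and logarithms are to base 2.

**Definition 1.** The *relocation number* $\rho$ of an instance is the least number of intervals into which $]0,1[$ can be partitioned such that, for each interval, one point is optimal for all $\lambda$ in it. By $R(M,L)$ we denote the largest relocation number of an instance with the rectangular metric, at most $M$ demand points and at most $L$ axis-parallel curves.

The first placement is counted, so $\rho\ge1$. Switching between equally good locations is not counted. For the rectangular metric and $M\le2$ we have $\rho=1$, since a heaviest demand point is always optimal [11, Theorem 10].

**Lemma 1.**

(1) *Let $p_1,\dots,p_N$ be points and $g_1,\dots,g_N$ affine functions such that $f_\lambda(p_k)\le g_k(\lambda)$ and $\min_p f_\lambda(p)=\min_k g_k(\lambda)$ for all $\lambda$. Then $\rho\le N$.*

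(2) *Let $\lambda_1<\dots<\lambda_N$ be values with unique optimal locations, and let consecutive locations be different. Then $\rho\ge N$.*

*Proof.* The values of $\lambda$ for which $k$ is the first index attaining $\min_k g_k(\lambda)$ form an interval, and $p_k$ is optimal on it. This gives (1). In (2), a partition into fewer than $N$ intervals would put two consecutive values into the same interval. □

The following theorem collects our bounds.

**Theorem 2.** *We have $R(M,1)=\Theta(M^2)$ and $R(M,2)=\Theta(M^3)$. Moreover, there are constants $K_1,K_2>0$ such that for all $M\ge3$ and $L\ge2$*
$$K_1M^3L^{K_1\log L}\ \le\ R(M,L)\ \le\ K_2M^3L^{K_2\log L}.$$

## 3 Relocations under polyhedral gauges

We use two discretization results. The sets in them are obtained by intersecting the curves and rays in fundamental directions, so their definitions do not involve the speed factors.

**Theorem 3** ([11, Lemma 4, Theorem 7, Lemma 8]).

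(1) *There is a set $\mathcal P$ of $O(\delta^4L^4M^2)$ points, independent of $\lambda$, that contains an optimal location for every $\lambda$.*

(2) *For any two points $a,p$ there is a set $V_{a,p}\ni a,p$ of $O(\delta L^2)$ points, independent of $\lambda$, such that for every $\lambda$ some shortest path from $a$ to $p$ has all its intermediate points in $V_{a,p}$.*

**Theorem 4.** *For every polyhedral gauge and curves of arbitrary direction, $\rho\le M^3(\delta L)^{O(\log(\delta L))}$.*

*Proof.* Consider the complete directed graph on $V=V_{a,p}$. The time of each edge is affine in $\lambda$. Following Gusfield [9], let $N_k$ be the largest number of linear pieces of the concave function that gives the least time between two vertices along at most $2^k$ edges. Then $N_0=1$. Splitting a path at its middle vertex gives $N_{k+1}\le2|V|N_k$. Hence $d_\lambda(a,p)$ has at most
$$N:=(2|V|)^{\lceil\log|V|\rceil}=(\delta L)^{O(\log(\delta L))}$$
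pieces. For each $p\in\mathcal P$, the concave function $\lambda\mapsto f_\lambda(p)$ is therefore a minimum of at most $MN$ affine functions. Lemma 1 yields $\rho\le|\mathcal P|MN$. □

## 4 The case of parallel high-speed curves in rectangular metric

From now on $\gamma$ is the rectangular metric. In this section
$$H=\{I\times\{\eta\}:\eta\in Y\},\tag{1}$$
where $I\subseteq\mathbb R$ is a closed interval and $Y$ is a set of $L$ numbers. This covers a single horizontal curve and any set of horizontal lines.

We put $c:=1-\lambda$ and call the components of $\mathbb R\setminus Y$ *strips*. Let $e(y)$ be the distance from $y$ to $Y$, and let $e_m:=e(a_{m2})$. Define $\Delta_m(y):=\min\{e_m,e(y)\}$ if $y$ and $a_{m2}$ lie in the same strip, and $\Delta_m(y):=0$ otherwise. Finally, let $\ell_m(x)$ be the length of the part of $I$ between $a_{m1}$ and $x$.

**Lemma 5.** *For $p=(x,y)$ we have*
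$$d_\lambda(a_m,p)=\|a_m-p\|-c\,\ell_m(x)+\min\{c\,\ell_m(x),\,2\Delta_m(y)\}.$$

*Proof.* A path without rides takes at least $\|a_m-p\|$. A path with a ride takes at least $|x-a_{m1}|-c\,\ell_m(x)$ for its horizontal movement. Since it visits an ordinate in $Y$, it takes at least $|y-a_{m2}|+2\Delta_m(y)$ for its vertical movement. Both bounds are attained by moving vertically to the best ordinate in $Y$, then horizontally, and then vertically to $p$. □

**Theorem 6.** *If $H$ has the form (1), then $\rho\le(M+2)(2M+1)$, regardless of $L$.*

*Proof.* Let $X'$ consist of the abscissae $a_{m1}$ and the end points of $I$. Let $Y'$ consist of $Y$ and the ordinates $a_{m2}$. By Lemma 5, the nonnegative function $f_\lambda$ is concave in $x$ on each interval into which $X'$ divides the real line. It is also concave in $y$ on each interval defined by $Y'$. Hence $X'\times Y'$ is an FDS.

Fix $x\in X'$ and write $\ell_m=\ell_m(x)$. It suffices to represent $\min_{y\in Y'}f_\lambda(x,y)$ by $2M+1$ affine functions as in Lemma 1.

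For $y\in Y$ all $\Delta_m(y)$ vanish. The best such $y$ does not depend on $c$, and it contributes one affine function.

Now let $S$ be a strip that contains the ordinates of $M_S\ge1$ demand points. For $y\in S\cap Y'$, the value $f_\lambda(x,y)$ is the sum of an affine function of $c$ alone and of
$$F(y,c):=\sum_{m=1}^M w_m|y-a_{m2}|+\sum_{m:\,a_{m2}\in S}w_m\min\{c\ell_m,\,2e_m,\,2e(y)\}.\tag{2}$$
Fix a linear order $\prec$ on $S\cap Y'$ along which $e$ is non-decreasing. For $y\prec y'$, the difference between the $m$-th minima in $F(y',c)$ and $F(y,c)$ is the length of
$$[2e(y),2e(y')]\cap[0,\min\{c\ell_m,2e_m\}].$$
Consequently,
$$F(y',c)-F(y,c)\ \text{ is non-decreasing in } c.\tag{3}$$

Let $y(c)$ be the first minimizer of $F(\cdot,c)$ with respect to $\prec$. We apply the monotonicity argument of Topkis [14]. If $c<c'$ and $y(c)\prec y(c')$, then (3) shows that $y(c)$ is a minimizer for $c'$ as well, a contradiction. So $y(c)$ only moves backwards in $\prec$ as $c$ grows. It follows that the set
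$$U(c):=\{m:\ a_{m2}\in S,\ c\ell_m<2\min\{e_m,e(y(c))\}\}$$
only shrinks. Thus the pair $(y(c),U(c))$ takes at most $2M_S$ values.

For each such pair $(y,U)$, replace the $m$-th minimum in (2) by $c\ell_m$ if $m\in U$, and by $2\min\{e_m,e(y)\}$ otherwise. This gives an affine upper bound for $f_\lambda(x,y)$, which is exact whenever $(y,U)=(y(c),U(c))$. Summing over the strips gives at most $2M$ further functions. □

The proof also allows us to solve the problem for all speeds together.

**Corollary 7.** *If $H$ has the form (1), then a partition of $]0,1[$ into $O(M^2)$ intervals, with an optimal location for each, can be computed with $O(M^2\log^2M+L\log L)$ arithmetic operations.*

*Proof.* After sorting, we compute the first sum in (2) for all $y\in Y'$. Fix $x$ and $S$. If $e_m\le e(y)$, the $m$-th minimum in (2) is decided by comparing $\ell_m/e_m$ with $2/c$. Otherwise it is decided by comparing $\ell_m$ with $2e(y)/c$. Hence $F(y,c)$ is obtained from four two-dimensional dominance sums. With persistent search trees this takes $O(\log M)$ time after $O(M_S\log M)$ preprocessing.

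The breakpoints of the function (3) lie in the three sorted lists $(2e_m/\ell_m)$, $(2e(y)/\ell_m)$ and $(2e(y')/\ell_m)$, where terms with $\ell_m=0$ are omitted. Binary search therefore finds the value of $c$ at which it becomes nonnegative in time $O(\log^2M)$. By (3), the usual stack algorithm for the lower envelope of lines sorted by slope applies. It yields the step function $y(c)$ after $O(M_S)$ such searches.

One more binary search for each $m$ determines when $m$ leaves $U(c)$, and running sums then give the affine functions of Theorem 6. Finally, we compute the lower envelope of all $O(M^2)$ functions. □

## 5 The case of one line and of two crossing lines

In all lower bounds the facility moves on the *sites*
$$p_{ij}:=q+\varepsilon(i,j),\qquad i,j\in\{0,\dots,n-1\},$$
of a square $Q:=q+\varepsilon[0,n-1]^2$, where $n\ge2$. We always choose $Q$ such that its distance from the curves exceeds twice its diameter. Both are measured in the rectangular norm.

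**Lemma 8.** *Let $f^0_\lambda$ be the objective function of some demand points, and let $A,B:\{0,\dots,n-1\}\to\mathbb R$ be convex sequences. One can add at most $2n$ demand points such that the new objective function satisfies*
$$f_\lambda(p_{ij})=f^0_\lambda(p_{ij})+\varepsilon(A(i)+B(j))+\mathrm{const}$$
*and has the following property. If $f^0_\lambda$ is concave on $Q$ and one site is strictly better than all other sites, then this site is the only optimal location.*

*For $A=B=0$ it suffices to add two points, each with the total weight of the given points.*

*Proof.* Let $D_Q$ be the diameter of $Q$. A path that starts in $Q$ and contains a ride takes more than $2D_Q$. In particular, $d_\lambda$ is the rectangular metric on $Q$.

Up to an affine function, $A(i)$ is a nonnegative combination of the functions $|i-k|$ with $1\le k\le n-2$. We place demand points at the sites $p_{k0}$ with these coefficients as weights, omitting zero weights. We treat $B$ in the same way, using the sites $p_{0k}$. The remaining discrepancy is affine in $(i,j)$. It is removed, up to a constant, by weights at the four corners, whose distance functions are $\varepsilon(\pm i\pm j)+\mathrm{const}$.

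Let $W$ be the total weight used so far, including the given points. Add weight $W$ at $q$ and at the opposite corner $q'$. On $Q$ this only adds a constant. We claim that no $p\notin Q$ is optimal.

Suppose first that $d_\lambda(q,p)=\|q-p\|$ and $d_\lambda(q',p)=\|q'-p\|$. Move the facility to the nearest point $p'\in Q$. The two new weights gain $2W\|p-p'\|$, and all others lose at most $W\|p-p'\|$.

Otherwise we have, say, $d:=d_\lambda(q,p)>2D_Q$. Move the facility to $q$. By the triangle inequality, the two new weights gain at least $W(2d-2D_Q)$ and all others lose at most $Wd$. This proves the claim.

The added terms are affine on each of the $(n-1)^2$ small squares between the sites. If $f^0_\lambda$ is concave on $Q$, then $f_\lambda$ is concave on each small square, and the stated property follows. □

**Definition 2.** For functions of $(i,j,\lambda)$ we write $g\simeq g'$ if $g-g'$ is the sum of a function of $\lambda$ alone and a linear function of $(i,j)$ that does not depend on $\lambda$.

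The next lemma lets a single integer $r$ select any of the $n^2$ sites.

**Lemma 9.** *Let finitely many values of $\lambda$ be given, each with an integer $r=r(\lambda)\in[0,n^2[$. Suppose that for these values $f^0_\lambda$ is concave on $Q$ and*
$$\varepsilon^{-1}f^0_\lambda(p_{ij})\simeq-\bar A(i)-\bar B(j)-n(i-j)^2-2r(i+nj)+E,\tag{4}$$
*where $\bar A,\bar B$ are convex sequences independent of $\lambda$, and $|E|<\frac12$. After adding at most $2n$ demand points, the only optimal location for each given $\lambda$ is the site with $i+nj=r$.*

*Proof.* Apply Lemma 8 with $A(i)=\bar A(i)+(n+1)i^2$ and $B(j)=\bar B(j)+(n^2+n)j^2$, corrected by the linear function hidden in (4). We have
$$(n+1)i^2+(n^2+n)j^2-n(i-j)^2=(i+nj)^2.$$
Hence $\varepsilon^{-1}f_\lambda(p_{ij})$ equals $(i+nj-r)^2+E$, up to a function of $\lambda$. □

The term $n(i-j)^2$ will be produced by the identity
$$\sum_{u=-(n-1)}^{n-1}|i-j+u|=(i-j)^2+n(n-1),\tag{5}$$
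which holds at all sites. It remains to make $r$ run through its range many times. For this purpose one demand point pushes the facility steadily in one direction, and $n-1$ others throw it back, one after the other, by changing their routes.

**Theorem 10.** *Let $n\ge2$.*

(1) *If $H$ consists of the $x_1$-axis, there is an instance with at most $3n$ demand points and $\rho\ge n^2$.*

(2) *If $H$ consists of both coordinate axes, there is an instance with at most $6n$ demand points and $\rho\ge n^3$.*

*Proof.* Put $P:=n$ in case (1) and $P:=n^2$ in case (2). Let $\tau>0$ be small; constants in $O(\tau)$ depend only on $n$. Put $X:=\tau^{-2}$, $q:=(X,X)$ and $\varepsilon:=1$. We consider the values
$$\lambda=\tfrac12-\tau t,\qquad t=kP+r,\qquad k\in\{0,\dots,n-1\},\ r\in\{0,\dots,P-1\},$$
and we write points of $Q$ as $p=(x,y)=(X+i,X+j)$.

**Distances.** A path with first access point $u$ and last exit point $v$ takes at least
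$$\|a-u\|+\lambda\|u-v\|+\|v-p\|,$$
and this is attained by riding along the axes. As $\lambda<1$, we may assume that $u$ and $v$ are orthogonal projections of $a$ and $p$ onto axes in $H$. Together with the direct walk, this leaves two routes in case (1) and five in case (2). In particular, for $0\le b\le X$,
$$d_\lambda((b,0),p)=\min\{\lambda(x-b)+y,\ \lambda(b+y)+x\},\tag{6}$$
where the second term is absent in case (1).

**The pushing point.** Place weight $2/\tau$ at $(X/2,0)$. The first term in (6) is the smaller one on $Q$. So this point contributes
$$\tfrac2\tau(\lambda i+j)\simeq-2ti,$$
up to a function of $\lambda$.

**The resetting points.** For $l=1,\dots,n-1$ put $c_l:=\frac12+\tau(lP-\frac12)$, and place weight $4P$ at $(X+X/c_l,\,X/2)$. As $\tau\to0$, the direct walk and the route along the $x_1$-axis both take $(\frac52+o(1))X$. The three routes that involve the $x_2$-axis take at least $(\frac72-o(1))X$. The time of the walk minus the time of the route along the $x_1$-axis is
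$$(1-\lambda)\Big(\frac X{c_l}-i\Big)-X=\frac{t-lP+\frac12}{\tau c_l}-(1-\lambda)i.$$
For small $\tau$, this is positive on all of $Q$ if $l\le k$, and negative on all of $Q$ if $l>k$. Up to a function of $\lambda$, the distance is therefore $-\lambda i+j$ for $l\le k$ and $-i+j$ for $l>k$. These points contribute
$$4P\big((n-1)(j-i)+k(1-\lambda)i\big)\simeq2kPi+O(\tau).$$

The $n$ points placed so far have affine distance functions on $Q$. Their total contribution is $\simeq-2ri+O(\tau)$.

**One line.** Apply Lemma 8 with $A(i)=i^2$ and $B(j)=j$, corrected by the linear terms. The objective function at the sites becomes $(i-r)^2+j+O(\tau)$, up to a function of $\lambda$. So $p_{r0}$ is the only optimal location. The $n^2$ values of $t$ prove (1) by Lemma 1.

**Two lines.** Add the mirror images of the $n$ points in the diagonal $x_1=x_2$, with their weights multiplied by $n$. They contribute $\simeq-2rnj+O(\tau)$.

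Next, place weight $4n$ at $(u/2,0)$ for $u=0,\dots,n-1$, and at $(0,u/2)$ for $u=1,\dots,n-1$. By (6),
$$d_\lambda((u/2,0),p)=\tfrac{1+\lambda}2(x+y)-\tfrac12\big|(1-\lambda)(i-j)+\lambda u\big|\ \simeq\ -\tfrac14|i-j+u|+O(\tau).$$
This function is concave on $Q$. The point $(0,u/2)$ gives the same last expression with $-u$ in place of $u$. By (5), these $2n-1$ points contribute $\simeq-n(i-j)^2+O(\tau)$.

Thus (4) holds with $\bar A=\bar B=0$ for small $\tau$. By Lemma 9, the facility visits all $n^2$ sites in order, and does so $n$ times. □

## 6 Networks of high-speed segments

We now repeat the cubic tour many times. The parameter $t$ of the last section is replaced by the difference of two travel times, which oscillates as $\lambda$ grows.

A *weighting* of the grid $\{0,\dots,T\}^2$ assigns an affine function of $\lambda$ to every edge. Its *value* at $\lambda$ is the least weight of a monotone path from $(0,0)$ to $(T,T)$. The next lemma rests on the recursion of Carstensen [4] and Mulmuley and Shah [13], which was made planar by Gajjar and Radhakrishnan [8]. We include a proof because we need monotone grid paths and an alternating difference.

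**Lemma 11.** *Let $m\ge1$, $T=(2^m-1)^2$ and $N=2^{m^2}$, and let $J$ be an open interval. There are two weightings with values $\varphi$ and $\psi$, and points $\lambda_0<\dots<\lambda_{N-1}$ in $J$, such that $\psi(\lambda_k)-\varphi(\lambda_k)=k\bmod2$ for all $k$.*

*Proof.* Put $\nu:=2^m$. A *program* is a finite list of real triples $(u_l,v_l,\beta_l)$. For a 0-1 word $z$ of the same length and an integer $i$, its cost is
$$C(z;i,\lambda):=\sum_l z_l\big(u_l+v_l\lambda+\beta_l(i+z_1+\dots+z_{l-1})\big).$$
We write $|z|$ for the number of ones in $z$.

**Claim.** For all integers $h,B\ge0$ there are a program of length $T_h=(\nu-1)(2^h-1)$, numbers $\lambda_0<\dots<\lambda_{\nu^h-1}$, words $z^k$ and a linear form $\theta(z)=\sum_l\theta_lz_l$ such that for all $k$:

- (a) $z^k$ is the only minimizer of $C(\cdot\,;i,\lambda_k)$, for each $i=0,\dots,B$;
- (b) $\sum_l\beta_lz^k_l=0$, i.e. the cost of $z^k$ does not depend on $i$;
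- (c) $\theta(z^k)=\lambda_k$.

For $h=0$ take the empty program and $\lambda_0=0$.

For the step from $h$ to $h+1$, take a program for $h$ with the bound $B+T_h+\nu$. Choose $\sigma>0$ so small that the numbers $\lambda_k+r\sigma$ with $r=0,\dots,\nu-1$ increase lexicographically in $(k,r)$, and that (a) still holds at all of them. For a small $\kappa>0$, concatenate three blocks:

- the old program with $\beta_l$ replaced by $\beta_l-\kappa\theta_l$;
- the $\nu-1$ triples $(\kappa\sigma(l-\frac12),-\kappa,0)$, $l=1,\dots,\nu-1$;
- the old program with $\beta_l$ replaced by $\beta_l+\kappa\theta_l$.

Put $\Theta(z;i):=\sum_l\theta_lz_l(i+z_1+\dots+z_{l-1})$. With $i':=i+|z|+|y|$, the cost of a word $(z,y,z')$ is
$$C(z;i,\lambda)+C(z';i',\lambda)+\kappa\Big(\sum_l y_l\big(\sigma(l-\tfrac12)-\lambda\big)+\Theta(z';i')-\Theta(z;i)\Big).$$

Let $\lambda=\lambda_k+r\sigma$ and $0\le i\le B$. By (a) and (b), the sum of the first two terms is minimal exactly for $z=z'=z^k$, with arbitrary $y$. For small $\kappa$, every minimizer therefore has this form. For such words, (c) gives
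$$\Theta(z^k;i')-\Theta(z^k;i)=\lambda_k(|z^k|+|y|).$$
So the large bracket equals $\sigma\sum_ly_l(l-\frac12-r)+\lambda_k|z^k|$. Its only minimizer $y$ consists of $r$ ones followed by zeros. This proves (a). Property (b) holds because the two corrections $\mp\kappa\theta(z^k)$ cancel. Property (c) holds for the form $\theta(z)+\sigma|y|$. The claim follows.

Now take $h=m$ and $B=0$, so that $T_h=T$ and $\nu^h=N$. Read $z_l=1$ as a vertical and $z_l=0$ as a horizontal $l$-th step of a monotone path. For $l\le T$, give a vertical $l$-th step that starts at height $i$ the weight $u_l+v_l\lambda+\beta_li$. All other edges get weight zero. This weighting has the value $\varphi(\lambda)=\min_zC(z;0,\lambda)$.

Let $\chi:=y_1-y_2+y_3-\cdots$ be the alternating sum over the middle block of the last induction step. Since $\nu$ is even, $\chi(z^k)=k\bmod2$. Adding $\eta\chi$ to the cost changes only the $u_l$. For small $\eta>0$ it preserves the minimizers at all $\lambda_k$. This gives a second weighting with $\psi(\lambda_k)-\varphi(\lambda_k)=\eta\,(k\bmod2)$. Finally, divide all weights by $\eta$ and move the $\lambda_k$ into $J$ by an increasing affine substitution. □

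Next we build such grids from segments that all have the same speed factor. We must ensure that walking provides no shortcuts. Put
$$\xi_1=\xi_2:=i,\qquad\xi_3=\xi_4:=j,\qquad\xi_5:=i-j.$$

**Lemma 12.** *Let $\varphi,\psi$ be the values of two weightings of $\{0,\dots,T\}^2$, and put $s:=\psi-\varphi$. Let $n\ge2$, $U>0$ and $\mu_1,\dots,\mu_4\in\mathbb R$ be given, and put $\mu_5:=0$. For every sufficiently small $\varepsilon>0$ there is a set $H$ of $48T(T+1)+16$ axis-parallel segments, at distance at least 9 from $Q=\varepsilon[0,n-1]^2$, with the following property.*

*For each $\alpha\in\{1,\dots,5\}$ and $|u|\le U$ there is a point $a_\alpha(u)$ such that*
$$d_\lambda\big(a_\alpha(u),\varepsilon(i,j)\big)=C_\alpha(\lambda)+\varepsilon G_\alpha(i,j)-\varepsilon\,\big|\xi_\alpha+100\lambda u+\mu_\alpha s(\lambda)\big|\tag{7}$$
*for all $\lambda\in[\frac1{101},\frac1{99}]$ and all real $i,j\in[0,n-1]$. Here $C_\alpha$ depends only on $\lambda$, the functions $G_\alpha$ are linear, and $G_1(i,j)=-j$.*

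*Proof.* Constants in $O(\varepsilon)$ may depend on all given data.

**The skeleton.** We first draw five disjoint *arcs*. Each has a *centre* and two *gates*. Arc 1 consists of

- the segment from $(-1,11)$ to $(1,11)$, with centre $(0,11)$;
- the grid that divides $[1,2]\times[10,11]$ into $T^2$ equal squares;
- the segment from $(2,10)$ to the gate $(2,8)$;
- the mirror images of the last two parts in the $x_2$-axis.

Arc 2 is obtained by rotating arc 1 about the origin through $180^\circ$, and arcs 3 and 4 by rotating it through $\pm90^\circ$. Arc 5 is the polygonal path
$$(-5,5),\ (-13,5),\ (-13,-13),\ (6,-13),\ (6,-4).$$
Its gates are its end points, and its centre is $(-12,-13)$.

Within each arc, the centre is equally far from both gates, namely 5 for arcs 1 to 4 and 27 for arc 5. All gates have norm 10. We call the segments ending at a gate *terminal*. Their points have norm at least 10, and all other points of the skeleton have norm at least 11.

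We also need the following property:

$(*)$ Two points of the skeleton at distance less than 1 are joined in it by a path at most twice as long as their distance.

Indeed, such points lie on the same arc. They are joined by a monotone path unless they lie on two parallel grid lines within one row or column of cells. In that case their distance is at least $1/T$, and the detour is at most $1/T$.

**The curves.** The two gates $g^\pm$ of arc $\alpha$ can be labelled such that on $Q$
$$\|g^\pm-\varepsilon(i,j)\|=10+\varepsilon\big(G_\alpha(i,j)\pm\xi_\alpha\big)\tag{8}$$
with $G_\alpha$ linear and $G_1=-j$. For $\alpha\le4$, assign weightings with values $\Phi^\pm$ to the grids leading to $g^\pm$, such that $\Phi^+-\Phi^-=2\mu_\alpha s$. This is done by multiplying the given weightings by $2|\mu_\alpha|$, and exchanging them if $\mu_\alpha<0$. The corners $(0,0)$ and $(T,T)$ of a weighting correspond to the corners at which the grid is attached to its arc.

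Let $\Gamma$ be a large constant. For a grid edge of weight $u_e+v_e\lambda$ put
$$g_e:=\varepsilon(\Gamma-v_e)>0,\qquad b_e:=\tfrac\varepsilon2(\Gamma+u_e+v_e)>0.$$
Cut the edge into three equal segments. Shorten the middle one by $g_e$ at one end, and shift it sideways by $b_e$. The ends that have been separated are joined by two walks of lengths $g_e+b_e$ and $b_e$, which we call *links*. Traversing the edge now takes
$$\lambda\big(\tfrac1T-g_e\big)+g_e+2b_e=\tfrac\lambda T+\varepsilon\big(\Gamma(2-\lambda)+u_e+v_e\lambda\big).\tag{9}$$

Let $H$ consist of these $8\cdot2T(T+1)\cdot3$ segments and the 16 segments of the skeleton outside the grids. The curves and the links together form the *network*. Let $a_\alpha(u)$ be the point obtained by moving the centre of arc $\alpha$ along its segment by the signed distance $100\varepsilon u$, away from $g^+$.

**Shortest paths stay in the network.** Let $a=a_\alpha(u)$ and $p\in Q$. Following the arc to a gate and then walking takes at most $10+27\lambda+O(\varepsilon)<10.3$.

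Consider any path from $a$ to $p$ that takes less than $10.3$, and let $v$ be its last point on a curve. Then $v$ lies on a terminal segment, with gate $g$ say. Since $\|v-p\|=\|v-g\|+\|g-p\|$, we may assume that the path rides on to $g$ and then walks to $p$. This final walk takes $10-O(\varepsilon)$. Every other walk therefore joins two points $v',v''$ on curves with $\|v'-v''\|<\frac12$. We replace it by a path in the network that is not slower.

- Suppose that $v'$ and $v''$ lie on the same curve, or on two curves that share an end point or a link. Then the network contains a monotone path between them, which takes at most $\|v'-v''\|$.
- Otherwise $\|v'-v''\|\ge\frac1{3T}-O(\varepsilon)$. By $(*)$, the network contains a path between them that takes at most $2\lambda\|v'-v''\|+O(\varepsilon)<\|v'-v''\|$.

Hence $d_\lambda(a,p)$ is attained by moving in the network to one of the two gates of arc $\alpha$ and then walking.

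**The distance.** A non-monotone simple path through a grid has at least two edges more than a monotone one. By (9) it is slower for small $\varepsilon$. All monotone paths have $2T$ edges. So the time from $a$ to $g^\pm$ is
$$C'_\alpha(\lambda)\pm100\varepsilon\lambda u+\varepsilon\Phi^\pm(\lambda),$$
with the same function $C'_\alpha$ for both gates, and with $\Phi^\pm=0$ for arc 5. Adding (8) and using $\min\{b+b',b-b'\}=b-|b'|$ gives (7). □

**Theorem 13.** *Let $m\ge1$ and $n\ge2$. In the rectangular metric there are instances with at most $2^{4m+6}$ axis-parallel segments and*

(1) *three demand points of equal weight, such that $\rho\ge2^{m^2}$;*

(2) *at most $8n$ demand points, such that $\rho\ge\frac14\,2^{m^2}n^3$.*

*In both cases the relocations can be made to occur in any prescribed neighbourhood of $\lambda=\frac1{100}$.*

*Proof.* Let $J\subset[\frac1{101},\frac1{99}]$ be a short open interval around $\frac1{100}$, whose length is fixed below in terms of $n$. Apply Lemma 11 and then Lemma 12. Since $T+1\le4^m$, the number of segments is at most $2^{4m+6}$. All functions (7) are concave on $Q$.

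**Three demand points.** Use Lemma 12 with $n=2$ and $\mu_1=-1$, and place weight 1 at $a_1(0)$. Up to a function of $\lambda$, its distance is $-\varepsilon(j+|i-s(\lambda)|)$. Add the two points of Lemma 8 for $A=B=0$. The only optimal location is $p_{11}$ if $s(\lambda)=0$, and $p_{01}$ if $s(\lambda)=1$. Lemmas 1 and 11 give (1).

**Many demand points.** Put $P:=n^2$ and $t(\lambda):=(n^3-1)s(\lambda)$. Choose the $\mu_\alpha$ such that
$$\mu_1s=\mu_3s=\frac t{2n^3},\qquad\mu_2s=\mu_4s=-2nt.$$
We use the following demand points, where $l=1,\dots,n-1$.

| point | weight |
|---|---|
| $a_1(\frac12-l)$ | $2n^3$ |
| $a_2(2n(lP-\frac12))$ | $P$ |
| $a_3(\frac12-l)$ | $2n^4$ |
| $a_4(2n(lP-\frac12))$ | $nP$ |
| $a_5(u)$, $u=-(n-1),\dots,n-1$ | $n$ |

The weights and the offsets $u$ depend only on $n$. We can therefore choose $J$ so short that replacing $100\lambda u$ by $u$ in (7) changes $\varepsilon^{-1}f^0_\lambda$ by less than $\frac12$ for all $\lambda\in J$. We make this replacement and evaluate the contributions to $\varepsilon^{-1}f^0_\lambda$ at the sites.

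Let $\lambda\in J$ be such that $t(\lambda)$ is an integer $t=kP+r$ with $0\le k<n$ and $0\le r<P$. Define the convex sequence
$$S(i):=\sum_{l=1}^{n-1}\big|i-l+\tfrac12\big|.$$

On arc 1 the shift $t/(2n^3)$ lies in $[0,\frac12[$. It increases the $i$ terms of $S(i)$ with $l\le i$ and decreases the other $n-1-i$ terms. So arc 1 contributes
$$\simeq-2n^3\Big(S(i)+\frac{t}{2n^3}(2i-n+1)\Big)\simeq-2n^3S(i)-2ti.$$

On arc 2 the $l$-th term is $-P\,|i-2n(t-lP+\frac12)|$. Up to a function of $\lambda$, it equals $Pi$ for $l\le k$ and $-Pi$ for $l>k$. So arc 2 contributes $\simeq2kPi$.

Arcs 1 and 2 together give $\simeq-2n^3S(i)-2ri$. In the same way, arcs 3 and 4 give $\simeq-2n^4S(j)-2rnj$. By (5), arc 5 gives $\simeq-n(i-j)^2$. Hence (4) holds with $\bar A=2n^3S$ and $\bar B=2n^4S$. By Lemma 9, after adding at most $2n$ points, the only optimal location is the site with
$$i+nj=t\bmod n^2.$$

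The function $t(\lambda)$ is continuous and alternates between $0$ and $n^3-1$ at the $N=2^{m^2}$ points of Lemma 11. Between two consecutive ones it passes through all integers from $0$ to $n^3-1$, in increasing or decreasing order. Consecutive integers give different sites. By Lemma 1,
$$\rho\ \ge\ (N-1)(n^3-1)+1\ \ge\ \tfrac14Nn^3.$$
The number of demand points is at most $4(n-1)+(2n-1)+2n\le8n$. □

*Proof of Theorem 2.* The upper bounds are Theorem 6 for $L=1$ and Theorem 4 for $L\ge2$. Theorem 10 gives the lower bounds for $L=1$ and $L=2$. Together with $\rho\ge1$, it also gives the general lower bound for $2\le L<2^{10}$ if $K_1$ is small.

For $L\ge2^{10}$ put $m:=\lfloor(\log L-6)/4\rfloor$. Then $m\ge(\log L)/14$, so $2^{m^2}\ge L^{(\log L)/196}$. Apply Theorem 13 (2) with $n=\lfloor M/8\rfloor$ if $M\ge16$, and Theorem 13 (1) if $3\le M<16$. □

## 7 Conclusion

We counted the moves of an optimal Weber facility when the common speed of the high-speed curves changes. For the rectangular metric and axis-parallel curves, the worst case is quadratic in the number of demand points for parallel lines and cubic for two crossing lines. In the number of segments it is quasi-polynomial. Thus one polynomial set of sites suffices for all speeds, while the list of speed ranges with their optimal sites need not have polynomial length.

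These results concern exact optimality, and the examples use lengths of very different magnitudes. Near-optimal locations are much more stable. For $\lambda\le\lambda'$ we have $f_\lambda\le f_{\lambda'}\le(\lambda'/\lambda)f_\lambda$, so a location that is optimal for $\lambda$ is within a factor $\lambda'/\lambda$ of the optimum for $\lambda'$.

Several questions remain. Our quadratic and cubic examples use unequal weights, and we do not know the order of growth in $M$ for distinct demand points of equal weight. The constant in the exponent of $L^{\Theta(\log L)}$ is not determined. Finally, the proof of Theorem 6 uses the rectangular metric, and it would be interesting to know whether a single line can force cubically many relocations for a gauge with more fundamental directions.
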